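# A SHORT CONVERGENCE PROOF FOR DECENTRALIZED ASYNCHRONOUS OPTIMIZATION OF STOCHASTIC DISCRETE EVENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Vázquez-Abad, Cassandras and Julka that their decentralized asynchronous scheme for Discrete Event Systems (DES) follows a gradient ordinary differential equation (ODE) as the step size tends to zero. We work in the original model, with several hypotheses weakened. The state has weakly continuous transitions and a unique invariant measure for each fixed control. The estimators are additive and asymptotically unbiased, with bounded first moments. Mean updates and event rates are continuous, the gradient is bounded and continuous, and tightness and uniform integrability hold on finite horizons. The proof treats the accumulated error as one more slow variable and examines the system at a single uniformly chosen event. It needs no local time scales, block averages, martingales, random measures or Poisson equation. We also prove long-run convergence of the limit in two cases: the objective is concave with a unique maximizer, or the iterates are tight and the gradient has only one zero, which is interior. Examples show that the closing assertions of the original theorem need qualification.

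## 1 Introduction

In this paper, we revisit the main convergence theorem of [13]. A DES is made up of $K$ components, which cooperate to maximize a steady state criterion $J(u)$. Each component estimates one derivative from its own observations. Whenever it finishes an estimate, it changes the global control without waiting for the others. Counting all events with one index $m$, we obtain a Stochastic Approximation (SA) recursion

$$u_{m+1}=u_m+\epsilon Y_m,\qquad m=0,1,\ldots \tag{1}$$

Theorem 1 of [13] says that, under ergodicity, continuity and integrability conditions, the interpolated iterates converge weakly to a solution of a gradient ODE as $\epsilon\to0$. Any proof has to address the following issues.

**1. Asynchronous Clocks.** The components act at different random times. In [13], an ODE is derived for an auxiliary control on each local clock, and the $K$ time changes are then inverted. We stay on the global event clock. Asynchrony then enters only through a calculation of the stationary mean of $Y_m$.

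**2. Averaging.** The control moves while the estimates are being formed, so the system is never stationary. We sample it at a uniformly chosen event, as in the construction of invariant measures by Krylov and Bogolyubov [7]. In the limit, the sampled state is in equilibrium given the slow variables.

**3. From Expectations to Sample Paths.** Sampling in this way controls only expectations, whereas the theorem concerns paths. We bridge the gap by including the accumulated error among the slow variables. The error is then asymptotically uncorrelated with its own increments, and so it cannot grow.

**4. Constraints.** The scheme applies the projection of $u_m$ but continues the recursion from the unprojected value. This is the rule known as dual averaging [12]. Its limit differs from the usual projected ODE.

Three methods are well established for SA with state-dependent Markov noise. The method of [9, 10, 11], followed in [13], averages over blocks of growing length and identifies the limit through a continuous martingale of zero quadratic variation. The occupation measure method of Kurtz [8] and Borkar [3] (see [6] for a detailed account) passes to a limit of random measures, proves invariance by a martingale argument, and disintegrates in time. The Poisson equation method [1] needs regularity that the present hypotheses do not supply.

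The first two methods are the closest to ours, and the idea of recognizing a limit as an invariant measure of the fixed-control chain is theirs. Controlling a cumulative error through the gradient of a potential is familiar from online learning [4]. Our contribution is to combine the two ideas, so that the averaging step involves only the ordinary law of one random vector. We are not aware of an earlier proof along these lines.

Under Assumptions 1–5 below, this gives the weak convergence statement of [13] in full, without its Assumption 6 and without using any of its lemmas. The original theorem ends with assertions about $t\to\infty$ and about a projected ODE. Read literally, these are not all true. We prove corrected versions, assuming either concavity or tight iterates and a single interior zero of the gradient, and we give counterexamples to the literal ones.

Sections 2 and 3 describe the problem and the scheme. Section 4 contains the convergence proof, and section 5 applies it to centralized control. The long-run behavior of the ODE is treated in the Appendix.

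## 2 Basic Model and Optimization Problem Formulation

After the linear equality constraints have been eliminated, the control ranges over a closed convex set $U\subset\mathbb R^q$, possibly all of $\mathbb R^q$. Let $\Pi$ be the Euclidean projection onto $U$. The parameter of component $k$ is an affine function $\theta_k(u)$, and the objective is

$$J(u)=\sum_{k=1}^K\beta_kJ_k(\theta_k(u)).$$

Write $J_k'(u)$ for the derivative of $J_k$ at $\theta_k(u)$, and let $\gamma_k=\beta_k\nabla\theta_k$, a constant vector. Then

$$\nabla J(u)=\sum_{k=1}^K\gamma_kJ_k'(u). \tag{2}$$

As in [13], we assume throughout that $J$ is continuously differentiable and that $\nabla J$ is bounded on $U$.

**Remark:** Both ascent and descent signs occur in [13]. We use ascent, in agreement with the ODE in its Theorem 1.

## 3 Stochastic Optimization Scheme and Control Structure

### 3.1 Modeling Framework

Let $\xi_m$ be the enlarged state of [13] after the $m$th event. It consists of the state of the DES, the partial computations of the estimators, and the counters that determine when estimates are completed. It takes values in a Polish space $S$, with integer coordinates given the discrete topology. The control in effect is $v_m=\Pi u_m$. If $\mathcal F_m$ is the history of states and controls up to event $m$, then

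$$P\{\xi_{m+1}\in B\mid\mathcal F_m\}=P_{v_m}(\xi_m,B). \tag{3}$$

The initial control $u_0$ is fixed. We usually suppress the dependence of the process on $\epsilon\in(0,1]$.

**Assumption 1:** The kernel $P_v(x,\cdot)$ is weakly continuous in $(x,v)$. For each $v\in U$ it has a unique invariant probability measure $\mu_v$.

The *fixed-$v$ process* is the chain with kernel $P_v$ started from $\mu_v$, and $E_v$ denotes its expectation. It is stationary and, by uniqueness of $\mu_v$, ergodic.

**Example:** In the polling system of [13], $K$ queues share a slotted channel, and $\theta_k(u)$ is the probability that queue $k$ receives a slot. Suppose that queue $k$ completes an estimate after every $N$ of its own events. Then $\xi_m$ records, besides the queues, a running sum $\psi_k$ and an event counter for each $k$. △

### 3.2 Distributed Estimation

Number the local events of component $k$ by $j=0,1,\ldots$, and let $m_k(j)\ge j$ be their global indices. From the $\Delta$ local events beginning with event $j$, the component forms the estimate $d_k(j,\Delta)/\Delta$ of $J_k'$. Its estimation intervals end at local indices $L_k(1)<L_k(2)<\cdots$, whose global indices are $G_k(l)=m_k(L_k(l))$.

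**Assumption 2:** For the fixed-$v$ process, all $G_k(l)$ are finite and $j/m_k(j)\to\rho_k(v)$ a.s. The rates $\rho_k$ are positive and continuous.

**Assumption 3:** For the fixed-$v$ process, the estimators have the following properties.

(i) *Asymptotic Unbiasedness:* for any random integers $\Delta_i\to\infty$ a.s.,
$$E_v[d_k(0,\Delta_i)/\Delta_i\mid\xi_0]\to J_k'(v)\quad\text{a.s.}$$

(ii) *Additivity:* $d_k(j,\Delta)=\sum_{i=j}^{j+\Delta-1}d_k(i,1)$.

### 3.3 Decentralized Asynchronous Control

At step $m=G_k(l+1)-1$, component $k$ issues the *report*

$$R_{k,m}=d_k\big(L_k(l),\,L_k(l+1)-L_k(l)\big),\qquad l\ge1.$$

Its first report, at step $G_k(1)-1$, closes the interval in progress at time $0$ and may contain an amount carried over in $\xi_0$. At all other steps $R_{k,m}=0$. The enlarged state determines the reports, so that $R_{k,m}=r_k(\xi_m,\xi_{m+1},v_m)$ for a measurable function $r_k$. The scheme is (1) with

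$$Y_m=\sum_{k=1}^K\frac{\gamma_k}{\rho_k(v_m)}R_{k,m}. \tag{4}$$

Several components may report at once, and the control may change during any estimation interval.

## 4 Weak Convergence Analysis

We use the following textbook facts [2, 5], together with the Arzelà–Ascoli theorem and the existence of conditional distributions on Polish spaces.

- A tight sequence of laws has a weakly convergent subsequence.
- If $X_i\Rightarrow X$, $F$ is continuous and $\{F(X_i)\}$ is uniformly integrable, then $F(X)$ is integrable and $EF(X_i)\to EF(X)$.
- The averages of a stationary ergodic sequence that is integrable or nonnegative converge a.s. to its mean (Birkhoff's theorem).

### 4.1 The Basic SA Framework

**Assumption 4:** The mean reports $\bar r_k(x,v)=\int r_k(x,x',v)P_v(x,dx')$ exist and are continuous. For each $v$, $\sup_jE_v|d_k(j,1)|<\infty$.

**Assumption 5:** For each $T<\infty$, the family $\{\xi^\epsilon_m:\epsilon m\le T\}$ is tight and the family $\{Y^\epsilon_m:\epsilon m\le T\}$ is uniformly integrable.

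**Remark:** The assumptions are numbered as in [13]. Assumption 4 is phrased there for estimates over several events, and is used to obtain continuity of the conditional mean update. We state that continuity explicitly, for one event. It holds by construction when, as in section 4.5 of [13], the partial computations and residual counts are coordinates of the state. Indeed, a report is then the coordinate $\psi_k$ of $\xi_m$ times the indicator of a condition on integer coordinates of $\xi_m$ or $\xi_{m+1}$. Such an indicator is bounded and continuous, so Assumption 1 makes $\bar r_k$ continuous.

Our moment bound is the case $\Delta=1$ of the bound in [13]. We have dropped its Assumption 6, the tightness of $\{\mu_v\}$ and the tightness of the controls, and we impose Assumption 5 only on finite horizons.

By (3) and (4),

$$E[Y_m\mid\mathcal F_m]=g(\xi_m,v_m),\qquad g(x,v)=\sum_k\frac{\gamma_k}{\rho_k(v)}\bar r_k(x,v),$$

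and $g$ is continuous. The next two propositions need only one further property of the estimators:

$$\int g(x,v)\,\mu_v(dx)=\nabla J(v)\qquad\text{for all }v\in U. \tag{5}$$

It is proved, independently of them, in Lemma 1.

Fix $T>0$, and set $n=\lfloor T/\epsilon\rfloor$ and $W_m=Y_m-\nabla J(v_m)$. By Assumption 5, the $W_m$ with $m<n$ are uniformly integrable, and $E|Y_m|$ and $E|W_m|$ are bounded by a constant $C$ independent of $\epsilon$.

### 4.2 The Averaging Result

The following result says that the noise $W_m$ is asymptotically uncorrelated with any slowly varying adapted weight.

**Proposition 1** *Suppose that Assumptions 1 and 5 and (5) hold, and that $g$ is continuous. For each $\epsilon$, let $H_m$ be $\mathcal F_m$-measurable vectors with $|H_m|\le1$. If $\sum_{m<n}E|H_{m+1}-H_m|$ is bounded in $\epsilon$, then*

$$\lim_{\epsilon\to0}\frac1n\sum_{m<n}E[H_m\cdot W_m]=0.$$

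**Proof:** Put $\Theta_m=(v_m,H_m)$. Since $\Pi$ is nonexpansive, $\sum_{m<n}E|v_{m+1}-v_m|\le TC$. Hence $\sum_{m<n}E|\Theta_{m+1}-\Theta_m|\le C'$ for a constant $C'$.

Let $\tau$ be uniform on $\{0,\ldots,n-1\}$ and independent of the process. The last bound and Assumption 5 make the laws of $(\xi_\tau,\Theta_\tau)$ tight. It therefore suffices to prove the claim along a sequence $\epsilon\to0$ for which

$$(\xi_\tau,\Theta_\tau)\Rightarrow(X,\Theta),\qquad\Theta=(V,H).$$

Let $f$ be bounded and continuous on $S$, and let $h$ be bounded and Lipschitz. Write $Pf(x,v)=\int f(x')P_v(x,dx')$. By (3),

$$E\big[h(\Theta_\tau)\big(Pf(\xi_\tau,v_\tau)-f(\xi_\tau)\big)\big]=\frac1n\sum_{m<n}E\big[h(\Theta_m)\big(f(\xi_{m+1})-f(\xi_m)\big)\big].$$

Summation by parts bounds the right side in absolute value by $\|f\|_\infty(2\|h\|_\infty+C'\operatorname{Lip}h)/n$. Since $Pf$ is bounded and continuous, we obtain in the limit

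$$E\big[h(\Theta)\big(Pf(X,V)-f(X)\big)\big]=0.$$

As $h$ is arbitrary, $E[Pf(X,V)-f(X)\mid\Theta]=0$ a.s. Letting $f$ range over a countable measure-determining family shows that the conditional law of $X$ given $\Theta$ is a.s. invariant for $P_V$. By uniqueness, that law is $\mu_V$.

The variables $g(\xi_m,v_m)$ are conditional expectations of uniformly integrable variables. They are therefore uniformly integrable, and so are their mixtures $g(\xi_\tau,v_\tau)$. Consequently

$$\frac1n\sum_{m<n}E[H_m\cdot W_m]=E\big[H_\tau\cdot\big(g(\xi_\tau,v_\tau)-\nabla J(v_\tau)\big)\big]\to E\big[H\cdot\big(g(X,V)-\nabla J(V)\big)\big].$$

Conditioning on $\Theta$ and using (5) shows that the limit is zero. □

### 4.3 The Integral Representation

Define the accumulated error

$$e_m=u_m-u_0-\epsilon\sum_{i<m}\nabla J(v_i),\qquad\text{so that}\qquad e_{m+1}=e_m+\epsilon W_m.$$

It is adapted and varies slowly, so we can use it to build the weight.

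**Proposition 2** *Suppose that Assumptions 1 and 5 and (5) hold, and that $g$ is continuous. Then $\max_{m\le n}|e_m|\to0$ in probability as $\epsilon\to0$.*

**Proof:** Let $\phi(e)=\sqrt{1+|e|^2}-1$. Its gradient is bounded by $1$ and is $1$-Lipschitz, so

$$\phi(e+w)\le\phi(e)+\nabla\phi(e)\cdot w+\min(2|w|,|w|^2). \tag{6}$$

Fix $\delta>0$, let $\sigma$ be the first $m$ with $|e_m|>\delta$, and take

$$H_m=\nabla\phi(e_m)\,\mathbf 1_{\{m<\sigma\}}.$$

Then $|H_{m+1}-H_m|\le\epsilon|W_m|+\mathbf 1_{\{\sigma=m+1\}}$. The expectations of these bounds sum to at most $TC+1$, so Proposition 1 applies. Summing (6) over $m<\sigma\wedge n$ gives

$$E\phi(e_{\sigma\wedge n})\le\epsilon\sum_{m<n}E[H_m\cdot W_m]+T\max_{m<n}E\min\big(2|W_m|,\epsilon|W_m|^2\big).$$

The first term tends to zero by Proposition 1, since $\epsilon n\le T$. For any $B>0$, the second is at most

$$T\epsilon B^2+2T\max_{m<n}E\big[|W_m|\mathbf 1_{\{|W_m|>B\}}\big],$$

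so it tends to zero by uniform integrability. Finally, $\phi\ge0$, and therefore

$$\big(\sqrt{1+\delta^2}-1\big)\,P\{\sigma\le n\}\le E\phi(e_{\sigma\wedge n})\to0.\qquad\square$$

### 4.4 Convergence of the Algorithm

It remains to verify (5). This is the only step that involves the asynchronous structure.

**Lemma 1** *Under Assumptions 1–4, $E_vR_{k,0}=\rho_k(v)J_k'(v)$ for every $k$ and $v$. Hence (5) holds.*

**Proof:** Work with the fixed-$v$ process, and drop the index $k$. The sequence $R_m$ is stationary and ergodic. By additivity, there are finite random variables $A$ and $A'$ such that, for all $N$ and $l$,

$$\sum_{m<N}|R_m|\le A+\sum_{j<N}|d(j,1)|,\qquad\sum_{m<G(l)}R_m=A'+d(0,L(l)). \tag{7}$$

Here $A$ and $A'$ account for the first report.

Divide the inequality by $N$. Birkhoff's theorem and Fatou's lemma give $E_v|R_0|\le\sup_jE_v|d(j,1)|<\infty$. Next divide the identity by $L(l)$. Birkhoff's theorem and $L(l)/G(l)\to\rho(v)$ give

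$$\frac{d(0,L(l))}{L(l)}\to c:=\frac{E_vR_0}{\rho(v)}\quad\text{a.s.}$$

Thus the first integer $\Delta_i\ge i$ with $|d(0,\Delta_i)/\Delta_i-c|\le1/i$ is a.s. finite. Assumption 3(i), applied to these integers, yields $c=J_k'(v)$. Since $E_vR_{k,0}=\int\bar r_k(x,v)\mu_v(dx)$, (5) follows from (2). □

Let $\zeta^\epsilon(t)=u^\epsilon_{\lfloor t/\epsilon\rfloor}$ be the natural interpolation of the iterates, regarded as an element of the Skorokhod space $D[0,\infty)$.

**Theorem 1** *Let $U$ and $J$ be as in section 2, and let Assumptions 1–5 hold.*

*(a) Every sequence $\epsilon\to0$ has a subsequence along which $\zeta^\epsilon\Rightarrow\zeta$, where $\zeta$ a.s. solves*

$$\frac{d\zeta(t)}{dt}=\nabla J(\Pi\zeta(t)),\qquad\zeta(0)=u_0. \tag{8}$$

*Along this subsequence, the applied controls $\Pi\zeta^\epsilon$ converge weakly to $z=\Pi\zeta$.*

*(b) If (8) has a unique solution, then $\zeta^\epsilon$ converges to it in probability, uniformly on bounded intervals.*

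*(c) Suppose that $\{u^\epsilon_m\}$ is tight over all $m$ and $\epsilon$, as assumed in [13]. If $\nabla J$ has exactly one zero $u^*$ in $U$, and $u^*$ is interior, then every limit satisfies $\zeta(t)\to u^*$ a.s. as $t\to\infty$.*

*(d) If $J$ is concave with a unique maximizer $u^*$ in $U$, possibly on the boundary, then every limit satisfies $z(t)\to u^*$ a.s. If $u^*$ is interior, then also $\zeta(t)\to u^*$.*

**Proof:** Let $\Lambda=\sup_U|\nabla J|$. For a path $w$, set

$$(\Gamma w)(t)=u_0+\int_0^t\nabla J(\Pi w(s))\,ds.$$

By Lemma 1 and Proposition 2, for every $T$,

$$\sup_{t\le T}|\zeta^\epsilon(t)-(\Gamma\zeta^\epsilon)(t)|\le\max_{m\le n}|e_m|+\epsilon\Lambda\to0\quad\text{in probability.} \tag{9}$$

The paths $\Gamma\zeta^\epsilon$ start at $u_0$ and are $\Lambda$-Lipschitz, so they lie in one compact subset of $C[0,\infty)$. Choose a subsequence with $\Gamma\zeta^\epsilon\Rightarrow\zeta$. By (9), $\zeta^\epsilon\Rightarrow\zeta$ as well.

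Skorokhod convergence to a continuous path is locally uniform, so the map $w\mapsto w-\Gamma w$ is continuous at continuous paths. Hence (9) gives $\zeta=\Gamma\zeta$ a.s., which is (8). Since $\Pi$ is continuous, (a) follows.

Under uniqueness, all subsequential limits equal the same deterministic continuous path, which gives (b). Parts (c) and (d) concern the ODE and are proved in the Appendix. □

**Remark:** Parts (a) and (b) are the weak convergence assertions of Theorem 1 in [13]. That theorem makes three further assertions.

1. *The limit tends to a unique stable interior point.* This is immediate if "stable" means globally attracting, and it is part (c) if the point is the only rest point. It is false if only local stability is meant.
2. *The process $z$ solves the projected ODE.* This is false in the usual sense of that equation. What holds is $z(t)=\Pi\big(u_0+\int_0^t\nabla J(z(s))\,ds\big)$.
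3. *The process $z$ tends to a unique boundary maximum.* This is false for general $J$. Part (d) proves it under concavity, the kind of condition mentioned informally in section 3 of [13].

The counterexamples are in the Appendix. Note also that if $\nabla J(u^*)\ne0$ in part (d), then $|\zeta(t)|\to\infty$. This case is covered only because we do not require the controls to be tight for all time.

## 5 An Application

The same proof covers the centralized structures of [13]. Suppose that a controller stores the reports and applies them together at finite event indices $N_1<N_2<\cdots$. Include its buffers and counter in $\xi_m$. Let $R_{k,m}$ in (4) now denote the sum of the reports of component $k$ that are applied at step $m$.

**Corollary 1** *Suppose that Assumptions 1–5 hold for this enlarged system, and that $G_k(l+1)/G_k(l)\to1$ a.s. for each fixed-$v$ process. Then Theorem 1 holds for the centralized scheme.*

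**Proof:** Only Lemma 1 has to be checked. The inequality in (7) still holds, with the initial buffer absorbed into $A$. The identity holds with the sum taken over $m<N_i$, and with $l$ the last index such that $G_k(l)\le N_i$. For this $l$, the ratio condition gives $L_k(l)/N_i\to\rho_k(v)$. The rest of the proof is unchanged. □

The ratio condition follows from the renewal structure assumed in [13], under which $G_k(l)/l$ has a finite positive limit. The scheme of [13] that updates every $M$ events is the case $N_i=iM$, with step size $\epsilon/M$.

## 6 Conclusions

Under Assumptions 1–5, the ODE limit of the decentralized scheme follows from three short steps. Additivity and unbiasedness determine the stationary mean update. The law at a uniformly chosen event shows that the noise is uncorrelated with slow weights. A weight built from the accumulated error then shows that this error vanishes. The argument uses compactness and gives no rate of convergence. Obtaining one would require quantitative information about the fixed-control chains.

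## APPENDIX

We use the standard properties of the projection: for all $w,w'$ and all $u\in U$,

$$(w-\Pi w)\cdot(u-\Pi w)\le0,\qquad(w-w')\cdot(\Pi w-\Pi w')\ge|\Pi w-\Pi w'|^2.$$

Let $\zeta$ solve (8), and let $z=\Pi\zeta$. Both paths are Lipschitz. The second inequality, applied to difference quotients, gives

$$\frac{d}{dt}J(z)=\dot\zeta\cdot\dot z\ge|\dot z|^2\quad\text{a.e.} \tag{10}$$

**Proof of Theorem 1(c):** Tightness of the iterates makes $\{\zeta(t):t\ge0\}$ tight. By Fatou's lemma, $P\{|\zeta(t)|\to\infty\}=0$. Thus, a.s., the path has a finite limit point.

Let $w=\lim\zeta(t_i)$, with $t_i\to\infty$, be any such point, and put $p=\Pi w$. Since $J(z(t_i))\to J(p)$, (10) gives $\int_0^\infty|\dot z|^2dt<\infty$. By the Cauchy–Schwarz inequality, $z(t_i+s)\to p$ for every real $s$. By (8), $\zeta(t_i+s)\to w+s\nabla J(p)$. This whole line therefore projects to $p$, so that

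$$(w+s\nabla J(p)-p)\cdot(u-p)\le0\qquad\text{for all }s\in\mathbb R,\ u\in U.$$

Since $U$ has interior points, this forces $\nabla J(p)=0$. Hence $p=u^*$, and $w=u^*$ because $u^*$ is interior.

A continuous path whose only finite limit point is $u^*$ converges to $u^*$. Otherwise it would meet some sphere about $u^*$ at arbitrarily late times. □

**Proof of Theorem 1(d):** We use the Fenchel coupling, the standard Lyapunov function for dual averaging (see [12, 14]):

$$F(w)=\tfrac12|w-u^*|^2-\tfrac12|w-\Pi w|^2.$$

It satisfies $\nabla F(w)=\Pi w-u^*$, and the first projection inequality gives $F(w)\ge\frac12|\Pi w-u^*|^2$. By concavity,

$$\frac{d}{dt}F(\zeta)=(z-u^*)\cdot\nabla J(z)\le J(z)-J(u^*)\le0.$$

Hence $z$ is bounded and $\int_0^\infty[J(u^*)-J(z)]\,dt\le F(u_0)$. By (10), $J(z(t))$ is nondecreasing, so it tends to $J(u^*)$. Every limit point of $z$ is then a maximizer, and so $z(t)\to u^*$. If $u^*$ is interior, then $z(t)$ is eventually interior, and from then on $\zeta(t)=z(t)$. □

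**Example (long-run assertions):** Let $J(u)=u^3-u^4$ and $u_0=0$. On $U=[-1,1]$, the only stable rest point of (8) is the interior point $3/4$. On $U=[-1,1/2]$, the unique maximum is at the boundary point $1/2$. In both cases the unique solution of (8) is identically $0$. △

**Example (projected ODE):** Let

$$U=\{(a,b)\in[-3,3]^2:a+b\le1\},\qquad J(a,b)=-\tfrac12(a^2+4b^2),\qquad u_0=(2,-1).$$

Write $\zeta=(1-s,s)+r(1,1)$, so that $s(0)=-1$ and $r(0)=0$. While $r\ge0$, we have $z=(1-s,s)$, and (8) becomes

$$\dot s=\tfrac12(1-5s),\qquad\dot r=-\tfrac12(1+3s).$$

Thus $s$ increases toward $1/5$, and $r$ increases until $s=-1/3$. For some time afterwards, $r>0$ and $\nabla J(z)\cdot(1,1)=-(1+3s)<0$. During that time $z$ remains on the face $a+b=1$, although the gradient points strictly into $U$. A solution of the projected ODE would leave the face at once. △

## References

[1] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

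[2] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[3] V.S. Borkar, 'Stochastic Approximation with "Controlled Markov" Noise,' *Systems & Control Letters*, vol. 55, pp. 139–145, 2006.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[5] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[6] P. Karmakar and S. Bhatnagar, 'Two Timescale Stochastic Approximation with Controlled Markov Noise and Off-policy Temporal Difference Learning,' arXiv:1503.09105.

[7] N. Kryloff and N. Bogoliouboff, 'La théorie générale de la mesure dans son application à l'étude des systèmes dynamiques de la mécanique non linéaire,' *Annals of Mathematics*, vol. 38, pp. 65–113, 1937.

[8] T.G. Kurtz, 'Averaging for Martingale Problems and Stochastic Approximation,' in *Applied Stochastic Analysis*, Lecture Notes in Control and Information Sciences, vol. 177, pp. 186–209, Springer, 1992.

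[9] H.J. Kushner and A. Shwartz, 'An Invariant Measure Approach to the Convergence of Stochastic Approximations with State Dependent Noise,' *SIAM J. on Control and Optimization*, vol. 22, pp. 13–27, 1984.

[10] H.J. Kushner and F.J. Vázquez-Abad, 'Stochastic Approximation Methods for Systems over an Infinite Horizon,' *SIAM J. on Control and Optimization*, vol. 34, pp. 712–756, 1996.

[11] H.J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[12] Y. Nesterov, 'Primal-Dual Subgradient Methods for Convex Problems,' *Mathematical Programming*, vol. 120, pp. 221–259, 2009.

[13] F.J. Vázquez-Abad, C.G. Cassandras and V. Julka, 'Centralized and Decentralized Asynchronous Optimization of Stochastic Discrete Event Systems,' *IEEE Transactions on Automatic Control*, vol. 43, 1998. Numbering follows the manuscript dated October 20, 1998.

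[14] P. Mertikopoulos and M. Staudigl, 'On the Convergence of Gradient-Like Flows with Noisy Gradient Input,' *SIAM J. on Optimization*, vol. 28, pp. 163–197, 2018.
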